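# The Cost of NOTREKS: Exact Structure Search under Marginal Independence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known marginal independencies forbid treks between prescribed pairs of nodes and so shrink the space of candidate causal graphs. We ask what they do to the cost of finding the best DAG on $d$ nodes, which without prior knowledge is at most $2^d$ times a polynomial. We show that the cost can rise sharply. Let $\beta$ be the largest size of an independent set of the constraint graph in which every node has a private neighbor. If the knowledge concerns at most half of the variables, the best pure dynamic program needs between $2^{\beta d/4}$ and $2^{O(\beta d\log d)}$ operations. Under the Satisfiability Hypothesis, essentially the same exponent applies to all algorithms, already for the Gaussian BIC. In particular, $d/4$ disjoint pairs force time $2^{d^{2-o(1)}}$. If instead a random constant fraction of the independencies of a sparse random DAG is supplied, we determine the number $N=2^{\Theta(d\log^2d)}$ of feasible DAGs, including the constant in the exponent, and prove that the best pure dynamic program needs $N^{8/9+o(1)}$ operations.

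**Keywords:** Causal discovery, dynamic programming, marginal independence, prior knowledge, score-based search

## 1 Introduction

Score-based causal discovery selects a directed acyclic graph (DAG) by minimizing a sum of local scores. Although there are $2^{\Theta(d^2)}$ DAGs on $d$ nodes, dynamic programming finds the minimum in $O(d^22^d)$ operations (Koivisto and Sood, 2004; Silander and Myllymäki, 2006). The reason is that the parent sets decouple once a causal order is fixed.

Bleile, Lumpp and Drton (2026) propose to supply such methods with *NOTREKS information*. This is an undirected graph $H$ of pairs that are known to be marginally independent and may therefore not be joined by a trek. In experiments with ten variables, they find that globally minimizing the constrained BIC improves recovery. They bound the number $N(H)$ of feasible DAGs from below using the chromatic number $\chi(H)$, and they observe that the constraints couple the parent sets. The information thus removes candidates, but it also damages the structure that makes exact search possible.

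In this work, we ask which effect prevails, and which feature of $H$ decides. We give three answers.

1. For arbitrary information on at most half of the variables, the cost of dynamic programming is governed by the *private matching number* $\beta(H)$ (Theorem 2). The chromatic number does not predict it.
2. Under the Satisfiability Hypothesis, this remains true for arbitrary algorithms and the Gaussian BIC. Every hereditary class of information has cost either $2^{O(d\log d)}$ or $2^{d^{2-o(1)}}$ (Theorem 3, Corollaries 4 and 5).
3. For randomly sampled information, the best dynamic program takes $N(H)^{8/9+o(1)}$ operations (Theorem 6). This is far more than is needed with no information or with complete information.

All results concern exact optimization with worst-case scores. They do not rule out fast search on typical data.

### 1.1 Related Work

Exact structure learning is NP-hard (Chickering, 1996). Its parameterized complexity has been studied under restrictions on the super-structure (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021) and under sparsity constraints (Grüttemeier and Komusiewicz, 2022). Closest to our problem are the exact and heuristic methods for ancestral constraints of Chen et al. (2016) and Li and van Beek (2018). We know of no earlier superexponential lower bound for ancestral or no-trek constraints. Quadratic exponents have been obtained by reductions for other problems, such as list edge coloring (Kowalik and Socała, 2018).

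Textor et al. (2015) and Deligeorgaki et al. (2024) describe the DAGs with a fully specified marginal independence structure. For one-sided information, Bleile et al. (2026) prove $\log_2N(H)\ge\frac d2\big(\frac d{\chi(H)}-1\big)$. They also show that $\log N(H)=\Theta_{\mathbb P}(d)$ for complete information on a sparse Erdős–Rényi DAG.

Our model of dynamic programming is the tropical circuit (Jerrum and Snir, 1982; Jukna, 2015). Korhonen (2021) and Kluk and Nederlof (2025) use it to prove lower bounds in terms of graph parameters, and Lemma 1 is a version of the standard decomposition in this literature. Counting unions of neighborhoods by means of private neighbors comes from work on Boolean-width (Bui-Xuan et al., 2011; Belmonte and Vatshelle, 2013). For private-neighbor parameters in general, see Fellows et al. (1994). Our moment calculations follow Bollobás and Erdős (1976), and the isolation of large independent sets that we use resembles the clustering studied by Coja-Oghlan and Efthymiou (2015).

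## 2 Preliminaries

### 2.1 Graphical Concepts

DAGs have node set $V=[d]$. We write $\mathrm{pa}$, $\mathrm{ch}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, children, ancestors and descendants, and every node is its own ancestor and descendant. Two nodes are joined by a *trek* if they have a common ancestor. The pairs of distinct nodes joined by a trek form the trek graph $T(G)$.

Let $H$ be an undirected graph on $V$. A set is *independent* if it spans no edge of $H$. We let $\Gamma(S)$ be the set of nodes with an $H$-neighbor in $S$. A DAG is *feasible* if no edge of $H$ is joined by a trek. Equivalently,

$$\mathrm{de}(v)\text{ is independent for every }v\in V.\tag{1}$$

Deleting edges preserves feasibility. We write $i(H)$ for the number of independent sets and $\alpha(H)$ for their maximum size.

### 2.2 Scores and Dynamic Programs

Given real local scores $f_v(P)$ for $v\in V$ and $P\subseteq V\setminus\{v\}$, the task is to compute

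$$\min_{G\text{ feasible}}\ \sum_{v\in V}f_v(\mathrm{pa}_G(v)).\tag{2}$$

For a sample correlation matrix $\Sigma$, a sample size $n$ and a fixed rational $\lambda>0$, the Gaussian BIC has

$$f_v(P)=n\log\big(1-\Sigma_{vP}\Sigma_{PP}^{-1}\Sigma_{Pv}\big)+\lambda|P|\log n .$$

A *pure dynamic program* for $H$ is a circuit of binary $\min$ and $+$ gates that takes the local scores as inputs and outputs (2) for all their real values. The circuit may depend on $H$ in any way. Let $D(H)$ be the least number of gates of such a program. Exhaustive search gives $D(H)\le dN(H)$, and $D(H)=O(d^22^d)$ if $H$ has no edges.

Our unconditional lower bounds rest on the following lemma, proven in Appendix A.1.

**Lemma 1 (Exchange at a gate).** *Fix a pure dynamic program for $H$ and a set $B\subseteq V$ with $|B|\ge2$. The feasible DAGs can be assigned to gates such that every gate in use has a partition $V=S_1\cup S_2\cup S_3$ with the following properties.*

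1. *$|S_j\cap B|\le|B|/2$ for $j=1,2,3$.*
2. *If $G$ and $G'$ are assigned to the gate, then for each $j$, taking the parent sets of the nodes in $S_j$ from $G'$ and all others from $G$ gives a feasible DAG.*

For arbitrary algorithms, we use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990). It states that for no $\varepsilon>0$ can satisfiability of CNF formulas of length $\Lambda$ be decided in time $O(2^{\Lambda^{1-\varepsilon}})$. The recently announced refutations of the Exponential Time Hypothesis leave SH intact (MIT Hardness Group, 2026).

## 3 Arbitrary NOTREKS Information

### 3.1 Private Matchings

**Definition (Private matching).** A *private matching* of size $r$ in $H$ consists of distinct nodes $s_1,\dots,s_r,t_1,\dots,t_r$ such that $\{t_1,\dots,t_r\}$ is independent and $s_i$ is adjacent to $t_j$ exactly when $i=j$. Edges among the $s_i$ are unrestricted. The largest such $r$ is $\beta(H)$.

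We call the sets $\Gamma(I)$ with $I$ independent *labels*, and denote their number by $\ell(H)$. Labels play the same role for no-trek constraints as orders do for acyclicity: once the label $\Gamma(\mathrm{de}(v))$ of every node is fixed, the constraints reduce to a list of permitted edges.

**Theorem 2 (Cost of arbitrary information).** *Let $H$ have $z$ isolated nodes and $\beta=\beta(H)\ge1$.*

1. *$D(H)=O\big(d^2(\ell(H)+1)^d\big)$, and $\ell(H)\le(e(d-z)/\beta)^\beta$. The program can be constructed within the same bound, up to a polynomial factor.*
2. *If $z\ge2$, then $D(H)\ge2^{\beta z/2}$.*

The proof is given in Appendix A.2. For $z\ge d/2$, the theorem determines $\log D(H)$ up to a factor $O(\log d)$. If $H$ also has bounded degree, then $d-z=O(\beta)$, and hence $\log D(H)=\Theta(\beta d)$. Table 1 shows that low and high cost both occur at either extreme of the chromatic number.

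| Non-isolated part of $H$ | $\chi(H)$ | $\beta(H)$ | $D(H)$ |
|---|---|---|---|
| Complete bipartite graph $K_{r,r}$ | $2$ | $1$ | $O(d^24^d)$ |
| Clique $K_r$ | $r$ | $1$ | $2^{O(d\log d)}$ |
| $r$ disjoint edges | $2$ | $r$ | $2^{\Theta(d^2)}$ |
| $K_r$ with a pendant edge at each node | $r$ | $r$ | $2^{\Theta(d^2)}$ |

*Table 1: Consequences of Theorem 2 for $r=\lfloor d/4\rfloor$.*

The lower bound has a simple source. For every isolated node $m$ and every $i$, the edges $s_i\to m$ and $m\to t_i$ exclude each other, and they belong to different parent sets. These $\beta z$ conflicts do not interfere with one another.

### 3.2 The Gaussian BIC

One might hope to do better by exploiting the form of the score, or by using other operations. However, the same conflicts can carry a Boolean formula of length almost $\beta d$.

**Theorem 3 (Encoding formulas in the BIC).** *Let $d$ be sufficiently large. Suppose we are given a graph $H$ with at least $d/2$ isolated nodes, a private matching of size $\beta\ge1$ in $H$, and a CNF formula of length at most $\beta d/\log^{11}d$. In polynomial time, one can construct a positive definite correlation matrix $\Sigma$ with rational entries of $O(\log d)$ bits such that*

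1. *$\Sigma_{uv}=0$ for every edge $uv$ of $H$; and*
2. *for $n=d^{11}$, satisfiability of the formula can be decided in polynomial time from any feasible DAG of minimum BIC.*

By the first property, the data agree exactly with every supplied independence. In the next two corollaries, BIC instances have entries and sample size as in the theorem. All three results are proven in Appendix A.3.

**Corollary 4 (Optimal exponent).** *Let $H_d$ have at least $d/2$ isolated nodes and $\beta(H_d)=d^{\gamma+o(1)}$. Suppose $H_d$ and a maximum private matching can be computed in time polynomial in $d$. Then the BIC can be minimized over the feasible DAGs in time $2^{d^{1+\gamma+o(1)}}$. Under SH, time $O(2^{d^{1+\gamma-\varepsilon}})$ is impossible for every $\varepsilon>0$.*

**Corollary 5 (Dichotomy).** *Let $\mathcal H$ be a class of graphs closed under isomorphism and induced subgraphs. If $\beta$ is bounded on $\mathcal H$, then (2) can be solved with $2^{O(d\log d)}$ operations for $H\in\mathcal H$. Otherwise, the largest $D(H)$ over its $d$-node members is $2^{\Theta(d^2)}$, and under SH no algorithm minimizes the constrained BIC for all $H\in\mathcal H$ in time $O(2^{d^{2-\varepsilon}})$.*

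**Remark.** The only violated treks in the proofs of Theorem 2(2) and Theorem 3 are directed paths from $s_i$ to $t_i$. Both lower bounds therefore also hold for the ancestral constraints "$s_i$ is not an ancestor of $t_i$" considered by Chen et al. (2016).

## 4 Random NOTREKS Information

The experiments of Bleile et al. (2026) supply a random fraction of the trek-free pairs of a sparse true DAG $G_d$. We model this by including each trek-free pair in $H_d$ independently with a fixed probability $q\in(0,1)$. Put

$$b=\frac1{1-q},\qquad L=\log_bd,\qquad \psi(a)=a-\frac{a^2}2 .$$

**Theorem 6 (The exponent $8/9$).** *Suppose $T(G_d)$ has maximum degree $O(\log d)$. Then, in probability,*

$$\frac{\log_bN(H_d)}{dL^2}\to\frac12\qquad\text{and}\qquad\frac{\log_bD(H_d)}{dL^2}\to\frac49 .$$

*Hence $D(H_d)=N(H_d)^{8/9+o(1)}$. The upper bound is attained by an algorithm that is given only $H_d$, $q$ and the scores.*

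The proof is given in Appendix B. The degree condition holds with probability tending to one for Erdős–Rényi DAGs of any fixed expected degree (Lemma 8). Taking $G_d$ empty and $q=1/2$ shows that $D(H)=N(H)^{8/9+o(1)}$ for almost all graphs $H$.

The constants arise as follows. There are about $b^{\psi(a)L^2}$ independent sets of size $aL$. Almost every node can be a source that chooses such a set as its children, and $\psi$ has maximum $1/2$. A program that has read half of the parent sets needs to remember only half of each child set. Per source, the number of possible halves has exponent $\min\{\psi(a/2),\psi(a)\}$. This is largest at $a=4/3$, where it equals $4/9$.

Table 2 summarizes the picture for Erdős–Rényi DAGs. As information is added, the search space shrinks, while the cost of search first rises and then falls. In the middle column, the chromatic lower bound on $\log N(H_d)$ is only $O(d\log d)$, because $\alpha(H_d)=O(\log d)$.

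| | $q=0$ | $0<q<1$ | $q=1$ |
|---|---|---|---|
| $\log N(H_d)$ | $\Theta(d^2)$ | $\Theta(d\log^2d)$ | $\Theta_{\mathbb P}(d)$ |
| $\log D(H_d)$ | $\Theta(d)$ | $\Theta(d\log^2d)$ | $O_{\mathbb P}(d)$ |

*Table 2: Size of the search space and cost of search. The last column follows from Bleile et al. (2026).*

## 5 Conclusion and Outlook

Marginal independence information can make exact structure search much more expensive, even though it only removes candidates. For knowledge about at most half of the variables, the private matching number determines the exponent of the cost up to a logarithmic factor. For randomly sampled knowledge, the best dynamic program improves on exhaustive search by exactly the power $8/9$.

Several questions remain. The lower bound of Theorem 6 is proven only for pure dynamic programs. The hard instances of Theorem 3 have inverse-polynomial BIC gaps, so the cost of finding a DAG within a constant of the optimal BIC is open. Finally, fixing labels restores decomposability, which suggests local search over labels and orders as an alternative to rejecting infeasible edges.

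## Appendix A. Proofs for Arbitrary Information

### A.1 Proof of Lemma 1

Unfold a gate into a tree by keeping one input of each $\min$ gate and both inputs of each $+$ gate. The leaves form a *sum*, which we regard as a non-negative integer vector indexed by the pairs $(v,P)$. Each gate computes the minimum of its sums. Identify a DAG with the indicator vector of its pairs $(v,\mathrm{pa}(v))$.

Every sum of the output gate is at least (2) for all real scores. By the separation theorem, it lies in the convex hull of the feasible DAGs. An integer point in the convex hull of $0/1$ vectors is one of these vectors, so every output sum is a feasible DAG. Conversely, every feasible $G$ is an output sum, since it is the unique minimizer when its own parent sets score $-1$ and all others score $0$.

Fix a tree for $G$. Its leaves correspond bijectively to $V$. Starting at the root, descend as long as some child has more than half of $B$ among its leaves. As $|B|\ge2$, we stop at a $+$ gate, to which we assign $G$. Write $G=M_1+M_2+M_3$, where $M_1,M_2$ are the sums below the two inputs of this gate. Let $S_j$ be the set of nodes whose parent sets occur in $M_j$. Then $|S_j\cap B|\le|B|/2$ for all $j$.

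Let $G'=M_1'+M_2'+M_3'$ be assigned to the same gate. Exchanging subtrees shows that $M_1'+M_2+M_3$, $M_1+M_2'+M_3$ and $M_1+M_2+M_3'$ are output sums, and hence feasible DAGs. A DAG has exactly one parent set per node, so $M_j$ and $M_j'$ concern the same nodes. Thus the partition depends only on the gate, and the second property holds. ∎

### A.2 Proof of Theorem 2

*Labelings.* We claim that a DAG is feasible if and only if there is a map $\tau$ from nodes to labels with

$$\Gamma(v)\subseteq\tau(v)\ \text{ for all }v,\qquad \tau(u)\supseteq\tau(v)\ \text{ for all edges }u\to v.\tag{3}$$

If the DAG is feasible, take $\tau(v)=\Gamma(\mathrm{de}(v))$. Conversely, assume (3), and suppose that $u,u'\in\mathrm{de}(v)$ are adjacent in $H$. Write $\tau(v)=\Gamma(I)$ with $I$ independent. Then $\Gamma(u)\cup\Gamma(u')\subseteq\Gamma(I)$. Since $u'\in\Gamma(u)$, some $x\in I$ is adjacent to $u'$. But then $x\in\Gamma(u')\subseteq\Gamma(I)$, which contradicts the independence of $I$.

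*Upper bound.* First compute all values $f_v^*(U)=\min_{P\subseteq U}f_v(P)$, using $O(d^22^d)$ gates. Fix a map $\tau$ that satisfies the first condition in (3). For a label $K$, let $V_K=\tau^{-1}(K)$ and $U_K=\{u:\tau(u)\supsetneq K\}$. The second condition says that the nodes of $V_K$ take their parents from $V_K\cup U_K$. A directed cycle must then stay within one class $V_K$, so the classes can be optimized separately. The optimum for $V_K$ is $F(V_K)$, where

$$F(S)=\min_{v\in S}\Big\{F(S\setminus\{v\})+f_v^*\big(U_K\cup(S\setminus\{v\})\big)\Big\},\qquad \emptyset\ne S\subseteq V_K,$$

and the term $F(\emptyset)$ is omitted. This takes $O(|V_K|2^{|V_K|})$ gates. We add over the classes and minimize over $\tau$. With $\ell=\ell(H)$, the total cost is at most a constant times

$$\sum_\tau\sum_v2^{|V_{\tau(v)}|}\le2d\,\ell(\ell+1)^{d-1}.$$

The labels themselves are found by going through all subsets of $V$.

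For each label, choose an inclusion-minimal independent set $I$ that generates it. Every node of $I$ has a neighbor that is adjacent to no other node of $I$. So $I$ contains no isolated node and is one side of a private matching. Hence $\ell\le\sum_{j\le\beta}\binom{d-z}j\le(e(d-z)/\beta)^\beta$.

*Lower bound.* Let $Z$ be the set of isolated nodes, and fix a maximum private matching. For $x\in\{0,1\}^{[\beta]\times Z}$, let $G_x$ contain $s_i\to m$ if $x_{im}=1$, and $m\to t_i$ if $x_{im}=0$. All proper descendants of $s_i$ lie in $Z\cup\{t_j:j\ne i\}$, and those of $m\in Z$ lie in $\{t_1,\dots,t_\beta\}$. By (1), $G_x$ is feasible.

Apply Lemma 1 with $B=Z$, and let $G_x,G_{x'}$ be assigned to the same gate. If $t_i$ and $m$ lie in different parts, then $x_{im}=x'_{im}$. Otherwise, exchanging the part of $t_i$ in one of the two directions would create $s_i\to m\to t_i$. For each $i$, at least $z/2$ nodes of $Z$ lie outside the part of $t_i$. A gate therefore receives at most $2^{\beta z/2}$ of the $2^{\beta z}$ graphs $G_x$. ∎

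### A.3 Proof of Theorem 3 and Its Corollaries

In the Cartesian product $C_1\square C_2$ of two graphs, two pairs are adjacent if they agree in one coordinate and are adjacent in the other. Let $Q_h$ be the hypercube on $\{0,1\}^h$.

We use the routing theorem of Beneš (1964) and Waksman (1968). For every permutation $\pi$ of $\{0,1\}^h$, one can compute permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2h-1}=\pi$ such that $\pi_{j-1}(x)$ and $\pi_j(x)$ are always equal or adjacent. The time is polynomial in $2^h$.

**Lemma 7 (Product layout).** *Let $h\ge1$, and let $R$ have at most $2^h$ nodes and maximum degree at most $4$. In time polynomial in $2^h$, one can construct a graph $Y$ with $O(h^{10})$ nodes, an induced subgraph $R'$ of $Q_h\square Y$ of maximum degree at most $4$, and the integer $\alpha(R')-\alpha(R)$.*

*Proof.* Give the nodes of $R$ distinct *positions* in $Q_h$. Split the edges greedily into seven matchings. For each matching, route the permutation that swaps the positions of matched nodes, and shorten the resulting walks to paths. Every edge of $R$ thus obtains a path in $Q_h$, and every position lies on $O(h)$ paths.

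If the edge $uv$ has path $p_0,\dots,p_k$, replace it by the path $u,a_1,a_1',\dots,a_k,a_k',v$. Place $a_j$ at $p_{j-1}$ and $a_j'$ at $p_j$. Call the resulting graph $R'$. Subdividing an edge twice raises the independence number by exactly one (Poljak, 1974), so $\alpha(R')-\alpha(R)$ is known. Each position holds $O(h)$ nodes.

Partition $R'$ into *blocks*, namely the original nodes and the pairs $\{a_j,a_j'\}$. Each block is adjacent to at most four others. Two adjacent blocks share exactly one position, and their nodes at that position are adjacent. Color the blocks greedily with $O(h^2)$ colors so that distinct blocks occupying equal or adjacent positions have different colors.

The nodes of $Y$ are the pairs $(\kappa,C)$ of a color and a set of at most four other colors. We join $(\kappa,C)$ and $(\kappa',C')$ if $\kappa\in C'$ and $\kappa'\in C$. The *type* of a node of $R'$ is the color of its block together with the set of colors of the adjacent blocks. Map each node to its position and type. This map is injective and sends edges to edges.

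Conversely, suppose the images of $u$ and $v$ are adjacent. If $u,v$ have adjacent positions and equal types, they lie in the same block and are adjacent. If they have equal positions and adjacent types, then some block adjacent to that of $u$ has the color of the block of $v$. It occupies a position within distance one of $v$, so it is the block of $v$. The two blocks meet at the position of $u$ and $v$, and hence $u,v$ are adjacent. ∎

**Proof of Theorem 3.**

*Step 1: A matrix of bits.* Let $\Lambda$ be the length of the formula. With a linear increase in length, we may assume that clauses have at most three literals and that variables occur at most three times (Tovey, 1984). Let $R$ have one node per literal occurrence, and join occurrences that share a clause or are complementary. Then $R$ has $O(\Lambda)$ nodes and maximum degree at most $4$. The formula is satisfiable exactly when $\alpha(R)$ equals the number of clauses.

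Let $r=2^a$ be the largest power of two not exceeding $\min\{\beta,d/12\}$. Since $\beta\le d/4$, we have $r\ge\beta/6$. Apply Lemma 7 with the least $h\ge\max\{a,1\}$ for which $2^h\ge|V(R)|$. Then $R'$ is an induced subgraph of $C_1\square C_2$, where $C_1=Q_a$ has $r$ nodes and $C_2=Q_{h-a}\square Y$ has

$$c=O\big((1+\Lambda/\beta)\log^{10}d\big)=O(d/\log d)$$

nodes. We view the node set $U$ of $R'$ as a set of cells in $[r]\times[c]$. Each edge of $R'$ lies in a row or in a column. Let $\rho_e\le4$ be the number of row edges at the cell $e$.

*Step 2: A score on colliders.* Use the first $r$ pairs $s_i,t_i$ of the private matching. Among the isolated nodes of $H$, choose $u_1,\dots,u_r$ and $m_1,\dots,m_c$. For each node $v$ among the $u_i$, $m_j$ and $t_i$, choose a further isolated node $v^*$, its *anchor*. This requires $3r+2c\le d/2$ isolated nodes. Let $F$ be the DAG with edges

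$$s_i\to u_i\quad(i\in[r]),\qquad u_i\to m_j\to t_i\quad((i,j)\in U),\qquad v^*\to v.$$

Its skeleton has no triangles. Define symmetric weights by

$$w(u_i^*,s_i)=-9d,\qquad w(m_j^*,u_i)=-(9-\rho_{ij}),\qquad w(t_i^*,m_j)=-8,$$

the last two for $(i,j)\in U$. Further, let $w(u_i,u_{i'})=1$ for the edges $ii'$ of $C_1$ and $w(m_j,m_{j'})=1$ for the edges $jj'$ of $C_2$. All other weights are zero. For a DAG $G$ whose skeleton is contained in that of $F$, put

$$\Phi(G)=\sum_v\ \sum_{\{u,u'\}\subseteq\mathrm{pa}_G(v)}w(u,u').$$

We claim that the minimum of $\Phi$ over the feasible such $G$ is $\Phi_0-\alpha(R')$, where $\Phi_0=-9dr-8|U|+\frac12\sum_e\rho_e$.

An anchor $v^*$ is adjacent only to $v$. So a negative term occurs only at a node $v$ that has both $v^*$ and another of its $F$-parents as parents. Delete all edges oriented against $F$, and all edges into anchored nodes $v$ for which $v^*\to v$ is absent. This keeps every negative term and preserves feasibility. Adding the missing anchor edges then creates no new term. It also preserves feasibility, because the descendants of an anchor in $F$ are isolated nodes and nodes $t_i$. We may therefore assume that $G\subseteq F$ and that $G$ contains all anchor edges.

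Let $z_i$, $x_{ij}$ and $y_{ij}$ indicate the edges $s_i\to u_i$, $u_i\to m_j$ and $m_j\to t_i$. Since the matching is private, (1) holds exactly when $z_ix_{ij}y_{ij}=0$ for all cells. Moreover,

$$\Phi=-9d\sum_iz_i-\sum_{e\in U}\big((9-\rho_e)x_e+8y_e\big)+\sum_{\text{column edges }ee'}x_ex_{e'}+\sum_{\text{row edges }ee'}y_ey_{e'}.$$

If $z_i=0$, then setting $z_i=1$ and $y_{ij}=0$ for all $j$ changes $\Phi$ by at most $-9d+8c<0$. If $x_e=y_e=0$, then setting $y_e=1$ changes $\Phi$ by at most $-8+4<0$. Both changes preserve feasibility. A minimizer thus has $z_i=1$ and $y_e=1-x_e$ throughout, and all such assignments are feasible. Substituting gives

$$\Phi=\Phi_0-\sum_{e\in U}x_e+\sum_{ee'\in E(R')}x_ex_{e'}.$$

The size of a node set minus the number of edges it spans has maximum $\alpha(R')$. This proves the claim.

*Step 3: The correlation matrix.* Let $A$ be symmetric with zero diagonal. Set $A_{uv}=1$ if $u,v$ are adjacent in $F$, and $A_{uv}=w(u,v)/(18d)\in[-\frac12,\frac12]$ otherwise. Choose a rational $\epsilon>0$ of $O(\log d)$ bits with $|\epsilon^2-\lambda n^{-1}\log n|\le\epsilon^4$. As $n=d^{11}$, we have $\epsilon d^5\to0$. Set $\Sigma=I+\epsilon A$, which is positive definite because $\|A\|\le d$. Every non-zero entry of $A$ involves an isolated node of $H$, so the first property holds.

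For a node $v$ and a parent set $P$, write $g=A_{Pv}$, so that $\|g\|^2\le d$. The Neumann series gives

$$\log\big(1-\epsilon^2g^\top(I+\epsilon A_{PP})^{-1}g\big)=-\epsilon^2\|g\|^2+\epsilon^3g^\top A_{PP}\,g+O(\epsilon^4d^3).$$

Hence, uniformly over all DAGs,

$$\frac{\mathrm{BIC}(G)}n=\epsilon^2\sum_{u\to v}(1-A_{uv}^2)+2\epsilon^3\sum_v\sum_{\{u,u'\}\subseteq\mathrm{pa}(v)}A_{uv}A_{uu'}A_{u'v}+O(\epsilon^4d^4).$$

If $G$ has an edge outside the skeleton of $F$, the right side is at least $\frac34\epsilon^2-O(\epsilon^3d^3)>0$. Then $G$ is worse than the empty DAG, which has BIC zero. Otherwise the first sum vanishes, and since the skeleton has no triangles,

$$\frac{\mathrm{BIC}(G)}n=\frac{\epsilon^3}{9d}\big(\Phi(G)+O(\epsilon d^5)\big).$$

As $\Phi$ is integer-valued, a feasible DAG of minimum BIC minimizes $\Phi$. Its $\Phi$-value reveals $\alpha(R')$, and hence $\alpha(R)$. ∎

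**Proof of Corollary 4.** The upper bound is Theorem 2(1), since BIC values of these instances can be compared exactly in polynomial time. Given a formula of length $\Lambda$, take the least sufficiently large $d$ with $\Lambda\le\beta(H_d)d/\log^{11}d$. Then $d^{1+\gamma}=\Lambda^{1+o(1)}$. By Theorem 3, an algorithm with the excluded running time would contradict SH. ∎

**Proof of Corollary 5.** The bounded case is Theorem 2(1). Otherwise, by Ramsey's theorem, for each $d$ some member has a private matching of size $d$ whose nodes $s_i$ form a clique or an independent set. One of these alternatives occurs for infinitely many $d$, and hence for all $d$. Keep the first $\lfloor d/4\rfloor$ nodes $s_i$ and the first $d-\lfloor d/4\rfloor$ nodes $t_i$. This shows that $\mathcal H$ contains one of the last two families of Table 1, to which Theorem 2(2) and Corollary 4 apply. Exhaustive search gives the matching upper bound. ∎

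## Appendix B. Proofs for Random Information

We write "whp" for "with probability tending to one". Put $T=T(G_d)$, let $\Delta=O(L)$ bound its degrees, and realize $H=H_d$ by deleting the edges of $T$ from a binomial random graph $H^*\sim G(d,q)$.

### B.1 Trek Degrees of Erdős–Rényi DAGs

**Lemma 8.** *Let $G_d$ contain each forward edge independently with probability $p=k/(d-1)$, for fixed $k$. Whp, $T(G_d)$ has maximum degree at most $2e^{4k}\ln d$.*

*Proof.* Start with $Y=\{v\}$. Scan the predecessors of $v$ in decreasing order, adding a node if it has a child in $Y$. This produces $\mathrm{an}(v)$. Then scan all remaining nodes in increasing order, adding a node if it has a parent in $Y$. This produces $v$ together with its $T$-neighbors.

No edge is examined twice, so each step adds a node with conditional probability at most $p|Y|$. For $0<\theta\le1$, one step from $Y$ to $Y'$ thus satisfies

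$$\mathbb E\big[e^{\theta|Y'|}\mid\text{past}\big]\le e^{\theta|Y|}\big(1+p|Y|(e^\theta-1)\big)\le e^{\theta(1+2p)|Y|}.$$

There are at most $2(d-1)$ steps, and $(1+2p)^{2(d-1)}\le e^{4k}$. Iterating backwards gives $\mathbb E\exp(e^{-4k}|Y|)\le e$ for the final set. Markov's inequality and a union bound over $v$ finish the proof. ∎

### B.2 Upper Bounds in Theorem 6

**Lemma 9 (Number of independent sets).** *Whp, $\alpha(H)=O(L)$, and uniformly in $j$, the graph $H$ has at most $b^{(\max\{\psi(j/L),0\}+o(1))L^2}$ independent sets of size $j$.*

*Proof.* A $j$-set spans at least $j(j-1-\Delta)/2$ pairs outside $T$. For $j=\lceil\Delta+1+4L\rceil$, the expected number of independent $j$-sets is therefore at most $d^{-j}$. So we may assume $j=O(L)$.

Call a node of a $j$-set $I$ *heavy* if its component in $T[I]$ has more than $\sqrt L$ nodes, and *light* otherwise. There are $O(\sqrt L)$ heavy components, and a component with $c$ nodes is traced by a $T$-walk of length less than $2c$. The heavy part can thus be chosen in at most $d^{O(\sqrt L)}(\Delta+1)^{2j}2^{j+1}=b^{o(L^2)}$ ways.

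If there are $y$ light nodes, they can be chosen in at most $b^{yL}$ ways. They meet at least $\binom y2+y(j-y)-y\sqrt L$ pairs of $I$ outside $T$. The expected number of such independent sets is at most

$$b^{\,yL-yj+y^2/2+o(L^2)}.$$

The main term of the exponent is convex in $y$. It equals $0$ at $y=0$ and $L^2\psi(j/L)$ at $y=j$. Sum over $y$, and apply Markov's inequality with a factor $d$ to each of the $O(L)$ values of $j$. ∎

In particular, $i(H)\le b^{(1/2+o(1))L^2}$. Child sets of feasible DAGs are independent, so $N(H)\le i(H)^d$. This is the required upper bound on $N(H)$.

*Splitting child sets.* Let $\mathcal P$ consist of the independent sets of size at most $\frac23L+L^{2/3}$, together with all subsets of independent sets of size at least $\frac43L$. Since $\psi(2/3)=\psi(4/3)=4/9$, Lemma 9 gives

$$|\mathcal P|\le b^{(4/9+o(1))L^2}.$$

Given a feasible $G$ and a set $S\subseteq V$, call $v$ *exceptional* unless both $\mathrm{ch}(v)\cap S$ and $\mathrm{ch}(v)\setminus S$ belong to $\mathcal P$. Nodes with at least $\frac43L$ children are never exceptional. For a uniformly random $S$, any other node is exceptional with probability at most $\eta=L^{-1/3}$, by Chebyshev's inequality. So some $S$ leaves at most $\eta d$ exceptional nodes.

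*Scaffolds.* A *scaffold* consists of sets $S,A\subseteq V$ and a feasible DAG $G_0$ on $V\setminus A$ with at most $\sigma=\lfloor(d-|A|)/2+\eta d\rfloor$ sources. For $s\in A$, let $\mathcal R_s$ be the set of pairs $(X,Y)\in\mathcal P^2$ such that

$$X\subseteq S\setminus A,\qquad Y\subseteq V\setminus(S\cup A),\qquad \{s\}\cup\mathrm{de}_{G_0}(X\cup Y)\text{ is independent}.$$

A *completion* of the scaffold chooses $(X_s,Y_s)\in\mathcal R_s$ for each $s\in A$, and adds $s$ to $G_0$ as a source with children $X_s\cup Y_s$. Every completion is feasible by (1).

Conversely, every feasible $G$ is a completion. Choose $S$ as above. For each non-source of $G$, mark one source among its ancestors. Let $A$ be the set of sources that are neither marked nor exceptional, and let $G_0=G[V\setminus A]$. The sources of $G_0$ are exactly the marked and the exceptional sources of $G$. There are no more marked sources than non-sources, so at most $(d-|A|)/2$ sources are marked, as required.

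To specify $G_0$, list the descendant sets of its sources, and then give each child set as a subset of one listed set. For given $S$ and $A$, all $G_0$ can thus be enumerated from at most $i(H)^\sigma(d\,2^{\alpha(H)})^d$ candidates.

*Optimizing over completions.* Number the nodes of $A$ as $1,\dots,t$. The total score of the nodes in $S$ is a function $F_0(X_1,\dots,X_t)$, and that of the other nodes is a function $F'(Y_1,\dots,Y_t)$. As in the algorithm of Yates (1937), we replace one coordinate at a time:

$$F_s(Y_1,\dots,Y_s,X_{s+1},\dots,X_t)=\min_{X_s:\,(X_s,Y_s)\in\mathcal R_s}F_{s-1}(Y_1,\dots,Y_{s-1},X_s,\dots,X_t).$$

Each coordinate ranges over the sets that occur in the corresponding $\mathcal R_s$. The best completion has score $\min(F_t+F')$, and computing it takes $O(d\,|\mathcal P|^{t+1})$ gates.

Minimizing over all scaffolds gives

$$D(H)\le2^{O(dL)}\max_{0\le t\le d}\ i(H)^{(d-t)/2+\eta d}\,|\mathcal P|^{t+1}\le b^{(4/9+o(1))dL^2},$$

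because $\frac14(d-t)+\frac49t\le\frac49d$. The construction uses only $H$ and $q$, and it runs within the same bound. ∎

### B.3 Lower Bounds in Theorem 6

Since $\Delta=O(L)$, we can fix a set $B$ of $m=\lfloor d/L^2\rfloor$ nodes that spans no edge of $T$. Then $H[B]=H^*[B]$. Fix $a\in[1,2)$ and put $r=\lfloor aL\rfloor$. Let $\mathcal X$ be the family of independent $r$-subsets of $B$. For $s\notin B$, let $\mathcal X_s$ consist of the members that contain no $H^*$-neighbor of $s$. The expected sizes are

$$\mu=\mathbb E|\mathcal X|=\binom mrb^{-\binom r2},\qquad \mu'=\mathbb E|\mathcal X_s|=\mu b^{-r}=b^{(\psi(a)+o(1))L^2}.$$

If some nodes $s\notin B$ each choose a child set $I_s\in\mathcal X_s$, and there are no other edges, the resulting DAG is feasible.

*Step 1: Concentration.* Let $W$ have at most two nodes, and condition on $W$ being independent in $H^*$. For $r'\le r$, count the $r'$-sets $I\subseteq B\setminus W$ for which $W\cup I$ is independent in $H^*$. Two uniformly random $r'$-sets share exactly $j$ nodes with probability at most $(r^2/(m-2))^j$, and the two events then share at most $\binom j2+2j$ pairs. The variance of the count, divided by its squared mean, is therefore at most

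$$\sum_{j\ge1}\Big(\frac{r^2b^{r/2+2}}{m-2}\Big)^j=o(1),\tag{4}$$

because $b^{r/2}\le d^{a/2}$ and $m=d^{1-o(1)}$.

Take $a=1$ and $W=\{s\}$. Each $s\notin B$ has $|\mathcal X_s|\ge\mu'/2$ with probability $1-o(1)$, so whp this holds for $(1-o(1))d$ nodes. Hence $N(H)\ge b^{(1/2-o(1))dL^2}$, which completes the first limit.

From now on, fix $a\in(4/3,2)$, a number $\gamma\in(0,1/2)$ with $a(1+\gamma)>2$, and $\delta>0$.

*Step 2: Most independent sets are solitary.* Call $I\in\mathcal X$ *solitary* if no other member of $\mathcal X$ shares at least $\gamma r$ nodes with it. For large $d$, a solitary set is a maximal independent subset of $B$, since otherwise we could swap one of its nodes.

Condition on $I\in\mathcal X$. Another $r$-set that shares $j=r-y\ge\gamma r$ nodes with $I$ has $\binom r2-\binom j2=y(r+j-1)/2$ new pairs. So $I$ fails to be solitary with probability at most

$$\sum_{y\ge1}\Big(r\,d\,b^{-((1+\gamma)r-1)/2}\Big)^y=o(1),$$

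as the base is $d^{1-a(1+\gamma)/2+o(1)}$.

Let $\mathcal F_s$ be the family of solitary members of $\mathcal X_s$. The edges at $s$ are independent of $H^*[B]$, so $\mathbb E|\mathcal X_s\setminus\mathcal F_s|=o(\mu')$. Together with (4), this shows that whp the set

$$A=\{s\notin B:\ |\mathcal F_s|\ge\mu'/2\}$$

has $(1-o(1))d$ elements.

*Step 3: Few independent sets lie mostly in a given half.* For $S\subseteq B$ with $|S|\le m/2$, let

$$\mathcal U_S=\{I\in\mathcal X:\ |I\cap S|>(1-\gamma)r\}.$$

We claim that whp $|\mathcal U_S|\le\zeta\mu$ for all such $S$ simultaneously, for some deterministic $\zeta=o(1)$.

Define $g=\mathbf 1_S-|S|/m$ on $B$, and let $X_{uv}$ count the members of $\mathcal X$ that contain both $u$ and $v$. Then

$$\big(\tfrac12-\gamma\big)^2r^2\,|\mathcal U_S|\le\sum_{I\in\mathcal X}\Big(\sum_{u\in I}g(u)\Big)^2\le r|\mathcal X|+\sum_{u\ne v}g(u)g(v)X_{uv}.\tag{5}$$

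Let $e_{uv}$ indicate that $u,v$ are non-adjacent, and put

$$\nu=\mathbb E[X_{uv}\mid e_{uv}=1]=b\mu\,\frac{r(r-1)}{m(m-1)}.$$

By (4), $\mathbb E|X_{uv}-\nu e_{uv}|=o(\nu)$. Hence whp $\sum_{u\ne v}|X_{uv}-\nu e_{uv}|=o(r^2\mu)$. Also by (4), whp $|\mathcal X|\le2\mu$.

Since $g$ sums to zero, $\sum_{u\ne v}g(u)g(v)e_{uv}$ has non-positive mean. By Hoeffding's inequality, it exceeds $m^{7/4}$ with probability $e^{-\Omega(m^{3/2})}$, so whp it does so for none of the at most $2^m$ sets $S$. As $|g|\le1$, the right side of (5) is then $o(r^2\mu)$ uniformly in $S$. This proves the claim.

*Step 4: Most DAGs are spread.* Call a tuple $(I_s)\in\prod_{s\in A}\mathcal F_s$ *spread* if, for every $S\subseteq B$ with $|S|\le m/2$, fewer than $\delta d$ of its entries lie in $\mathcal U_S$.

Condition on a graph $H^*[B]$ for which the claim of Step 3 holds. Independently for each $s\notin B$, reveal the edges between $s$ and $B$, and if $s\in A$, draw $I_s$ uniformly from $\mathcal F_s$. For fixed $S$, the events "$s\in A$ and $I_s\in\mathcal U_S$" are independent. Each has probability at most

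$$\frac{\mathbb E|\mathcal X_s\cap\mathcal U_S|}{\mu'/2}=\frac{2|\mathcal U_S|}{\mu}\le2\zeta .$$

The tuple thus fails to be spread with probability at most $2^m2^d(2\zeta)^{\delta d}=o(1)$. By Markov's inequality, whp $H^*$ is such that at least half of all tuples are spread. The number of spread tuples is then at least

$$\tfrac12(\mu'/2)^{|A|}=b^{(\psi(a)-o(1))dL^2}.\tag{6}$$

*Step 5: A gate receives few spread DAGs.* Apply Lemma 1 with the set $B$, and fix a gate with partition $S_1,S_2,S_3$. For a spread tuple whose DAG is assigned to this gate, let $E$ be the set of $s\in A$ with $|I_s\cap S_j|>(1-\gamma)r$ for some $j$. Then $|E|\le3\delta d$. We show that two such tuples $(I_s)$ and $(I_s')$ with the same set $E$ agree outside $E$.

Fix $s\in A\setminus E$ and $j$. Exchanging the parent sets of $S_j$ in either direction gives feasible DAGs in which $s$ has the child sets

$$J=(I_s\setminus S_j)\cup(I_s'\cap S_j),\qquad J'=(I_s'\setminus S_j)\cup(I_s\cap S_j).$$

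Both sets are independent, and $|J|+|J'|=2r$. By symmetry, assume $|J|\ge r$. Choose an $r$-subset of $J$ that contains $I_s\setminus S_j$. It shares at least $\gamma r$ nodes with the solitary set $I_s$, so it equals $I_s$. By maximality $J=I_s$, that is, $I_s'\cap S_j=I_s\cap S_j$. This holds for all three $j$, so $I_s=I_s'$.

The gate therefore receives at most $2^d\,i(H)^{3\delta d}$ spread tuples. By (6) and Lemma 9, whp

$$\log_bD(H)\ge\big(\psi(a)-\tfrac32\delta-o(1)\big)\,dL^2 .$$

Letting $a\downarrow4/3$ and $\delta\downarrow0$ yields the constant $4/9$ and completes the proof of Theorem 6. ∎
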